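\documentclass[letterpaper,10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}[1]{\E\big[#1\big]}
\newcommand{\R}{\mathbb R}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Fab}{\mathcal F_{\alpha,\beta}}
\newcommand{\Sab}{\mathcal S_{a,b}}
\newcommand{\Sao}{\mathcal S_{a,0}}
\newcommand{\Qbf}{\mathbf Q}
\newcommand{\Lp}{\mathbf L_p}
\newcommand{\prt}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dnorm}[1]{\lVert#1\rVert_{\Lp^\dagger}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{A Short Convergence Proof for Random Coordinate Descent in Open Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
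\maketitle

\begin{abstract}
We give a short proof of the theorem of Monnoyer de Galland, Vizuete, Hendrickx, Panteley and Frasca on random coordinate descent for resource allocation with agent replacements.
The theorem bounds the expected squared distance to the moving minimizer by a sequence that converges linearly to an explicit value, and we obtain it with its original assumptions, step-sizes and constants.
First, we show that the sensitivity analysis of the original proof can be removed: it suffices that all possible minimizers lie in one ball and that the scaled Laplacian of the network has unit trace.
Second, we derive the contraction in closed system from one application of a textbook inequality.
The proof shows that the theorem remains true when all the agents may be replaced at once.
As a complement, we bound the effect of a single replacement in a way that is asymptotically exact for homogeneous agents.
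\end{abstract}

\begin{IEEEkeywords}
Open multi-agent systems, resource allocation, coordinate descent, distributed optimization.
\end{IEEEkeywords}

\section{Introduction}

In a resource allocation problem, $n$ agents share a budget $b\in\R^d$ at the lowest possible total cost.
If agent $i$ has a cost $f_i:\R^d\to\R$ and a weight $a_i>0$, the problem reads
\begin{equation}
\label{eq:problem}
\min_{x\in\R^{nd}} f(x)=\sum_{i=1}^n f_i(x_i)
\quad\text{subject to}\quad \sum_{i=1}^n a_ix_i=b.
\end{equation}
It can be solved over a network by weighted gradient methods \cite{xiao}, or by the \emph{Random Coordinate Descent} (RCD) algorithm \cite{necoara,nng}, in which two random neighbors trade resource at each iteration.
When the system is \emph{open}, agents are replaced while the algorithm runs.
The solution of \eqref{eq:problem} then jumps at unpredictable times, and the question is how closely the algorithm follows it.

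An answer for arbitrary graphs, weights and dimensions was given by Monnoyer de Galland, Vizuete, Hendrickx, Panteley and Frasca in \cite[Thm.~1]{source}.
The purpose of this article is to prove that theorem with less work.

\subsection{Optimization in open multi-agent systems}

Hendrickx and Rabbat \cite{hr} studied decentralized gradient descent with smooth, strongly convex costs whose minimizers lie in a given ball.
They located the global minimizer by comparing function values, an argument that we reuse.
The exact set of possible minimizers of such a sum was later described in \cite{zamani}.
Other approaches to open systems rely on regret \cite{regret} or on operator theory \cite{deplano}, and quadratic allocation problems with costs coupled across time are treated in \cite{doan}.

For the RCD algorithm, the distance to the minimizer under replacements was analyzed in \cite{cdc} for scalar homogeneous agents on a complete graph.
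There, a jump of the minimizer is bounded by the diameter of a ball containing all possible minimizers.
That diameter grows with $n$, and the general theorem of \cite{source} was built on finer estimates, which exploit the fact that only one cost changes at a time.

\subsection{Previous proof and contribution}

The proof in \cite{source}, which is the only one we know of, starts with a bound on the minimizer (Lemma~1 there), followed by bounds on the Lagrange multiplier and on the share of each agent (Lemma~2).
These lead to three estimates of the jump, two of which require their own sensitivity argument (Proposition~2).
The smallest of the three is then combined with a contraction in closed system (Proposition~4).

Our main observation is that the diameter bound alone yields the constant of the theorem, whichever of the three estimates is the smallest.
Indeed, the squared diameter exceeds each of them by a factor of at most $n-1$.
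On the other hand, the squared constant of the theorem contains a spare factor $1/\lambda_2$, where $\lambda_2$ is the spectral gap of the scaled Laplacian, and taking a trace shows that $1/\lambda_2\ge n-1$.
The bounds on the multiplier and on the shares, and both sensitivity arguments, are therefore unnecessary.
We also shorten the proof of the contraction by adapting the smoothness constant to the step-size.
The separate treatment of updates and replacements, and the way they are finally combined, are those of \cite{source}.
Beyond linear algebra and first-order optimality, we only use the textbook inequalities \eqref{eq:sandwich} and \eqref{eq:sector} below.

Section~\ref{sec:statement} describes the model.
Sections~\ref{sec:repl} and~\ref{sec:closed} treat replacements and updates respectively, Section~\ref{sec:open} proves the theorem, and Section~\ref{sec:conclusion} concludes.
The Appendix is not needed for the theorem.
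It shows how to remove the spare factor when agents are replaced one at a time.

\section{Problem statement}
\label{sec:statement}

This section recalls the setting of \cite{source}, together with the elementary facts that we use.

\subsection{Notation}

We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, $\norm{\cdot}_1$ for the 1-norm, $\otimes$ for the Kronecker product, and $A^\dagger$ for the Moore--Penrose inverse of $A$.
Throughout, $n\ge2$, $a=(a_1,\ldots,a_n)^\top$ and $a_+:=\max_i a_i$.

\subsection{Resource allocation problem}

Let $\Sab$ be the feasible set of \eqref{eq:problem}, so that the difference of two feasible points lies in the subspace $\Sao$.
We fix $0<\alpha\le\beta$ and $c>0$, and set $\kappa:=\beta/\alpha$.

\begin{assumption}
\label{ass:class}
Every local cost belongs to the class $\Fab$ of $\alpha$-strongly convex functions with $\beta$-Lipschitz gradient.
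\end{assumption}

\begin{assumption}
\label{ass:ball}
The unconstrained minimizer $\bar x_i$ of every local cost $f_i$ satisfies $\norm{\bar x_i}\le c$.
\end{assumption}

By separability, $f$ belongs to $\Fab$ as well, and its unconstrained minimizer is $\bar x=(\bar x_1,\ldots,\bar x_n)$.
Any $f\in\Fab$ with unconstrained minimizer $\bar x$ satisfies \cite[Sec.~2.1]{nesterov}
\begin{equation}
\label{eq:sandwich}
\frac\alpha2\norm{x-\bar x}^2\le f(x)-f(\bar x)\le\frac\beta2\norm{x-\bar x}^2
\end{equation}
for all $x$.
For all $x$ and $y$, with $e=x-y$ and $g=\nabla f(x)-\nabla f(y)$, it also satisfies \cite[Thm.~2.1.12]{nesterov}
\begin{equation}
\label{eq:sector}
\norm{g}^2+\alpha\beta\norm{e}^2\le(\alpha+\beta)\ip{g}{e}.
\end{equation}
Problem \eqref{eq:problem} has a unique solution $x^*$, at which the gradient is orthogonal to $\Sao$, that is,
\begin{equation}
\label{eq:kkt}
\nabla f(x^*)=a\otimes\mu\quad\text{for some }\mu\in\R^d.
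\end{equation}

\subsection{Network description and open system}

The agents are the nodes of a connected undirected graph, whose edge set $\Ecal$ carries a probability distribution $(p_{ij})$ with all $p_{ij}>0$.
At time $k$, we denote by $x^k$ the vector of estimates, by $f^k$ the total cost, and by $x^{*,k}$ the corresponding solution of \eqref{eq:problem}.
The process starts from a given $x^0\in\Sab$, and one event leads from time $k$ to time $k+1$.

An event is either an \emph{update} or a \emph{replacement}.
An update applies the RCD rule along an edge and leaves the costs unchanged.
A replacement leaves the estimates unchanged and gives one agent a new cost.
That cost may be chosen in any way compatible with Assumptions~\ref{ass:class} and~\ref{ass:ball}, including adversarially.

\begin{assumption}
\label{ass:indep}
Independently of the past, each event is an update along the edge $(i,j)$ with probability $p_Up_{ij}$, and a replacement with probability $p_R:=1-p_U$, where $0<p_U\le1$.
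\end{assumption}

\subsection{Random Coordinate Descent (RCD) algorithm}

Let $Q^{ij}$ be the orthogonal projector of $\R^n$ onto the line spanned by the vector with $a_j$ in position $i$, $-a_i$ in position $j$, and zeros elsewhere.
With $\Qbf^{ij}:=Q^{ij}\otimes I_d$, the update along $(i,j)$ with step-size $h>0$ is \cite{necoara}
\begin{equation}
\label{eq:rcd}
x^+=x-h\Qbf^{ij}\nabla f(x).
\end{equation}
It preserves feasibility because $a^\top Q^{ij}=0$.

The \emph{scaled Laplacian} is $L_p:=\sum_{(i,j)\in\Ecal}p_{ij}Q^{ij}$, and we set $\Lp:=L_p\otimes I_d$.
The form $z^\top L_pz=\sum p_{ij}\norm{Q^{ij}z}^2$ vanishes exactly when $z_i/a_i=z_j/a_j$ on every edge, that is, when $z$ is a multiple of $a$.
Hence the eigenvalues of $L_p$ satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and the range of $\Lp$ is $\Sao$.
As in \cite{nng,source}, distances are measured with the seminorm defined by
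\begin{equation}
\label{eq:norm}
\dnorm{z}^2:=z^\top\Lp^\dagger z\le\frac{\norm{z}^2}{\lambda_2},
\end{equation}
which is a norm on $\Sao$.
Finally, $L_p$ is an average of rank-one projectors, so that
\begin{equation}
\label{eq:trace}
(n-1)\lambda_2\le\operatorname{tr}L_p=1.
\end{equation}

\section{Effect of replacements}
\label{sec:repl}

We first enclose all possible minimizers in a ball.
The comparison of function values is that of \cite[Thm.~1]{hr}, \cite[Prop.~2]{cdc} and \cite[Lemma~1]{source}, applied here to the feasible point closest to $\bar x$.
Let
\[
\delta:=\frac{\norm{b}+c\norm{a}_1}{\norm{a}},
\qquad
D:=2\prt{c\sqrt n+\sqrt\kappa\,\delta}.
\]

\begin{lemma}
\label{lem:ball}
Under Assumptions~\ref{ass:class} and~\ref{ass:ball}, the solution of \eqref{eq:problem} satisfies $\norm{x^*}\le D/2$.
\end{lemma}
\begin{proof}
The point $z:=\bar x+a\otimes(b-\sum_i a_i\bar x_i)/\norm{a}^2$ is feasible, and $\norm{z-\bar x}\le\delta$.
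By \eqref{eq:sandwich},
\begin{equation}
\label{eq:values}
\tfrac\alpha2\norm{x^*-\bar x}^2\le f(x^*)-f(\bar x)\le f(z)-f(\bar x)\le\tfrac\beta2\delta^2.
\end{equation}
Thus $\norm{x^*}\le\norm{\bar x}+\sqrt\kappa\,\delta\le D/2$.
\end{proof}

We now compare $D$ with the constants of \cite{source}.
With
\[
r:=c+\frac{\kappa a_+\delta}{\norm{a}},
\qquad
\rho_a:=\frac{a_+^2}{\norm{a}^2-a_+^2},
\]
and omitting their subscripts $n,\kappa$, these constants are
\begin{gather}
\psi:=4n\kappa\prt{c+\frac{c}{\sqrt\kappa}+\frac{\norm{b}}{\sqrt n\norm{a}}}^2,\nonumber\\
\chi:=8r^2,\qquad
\theta:=4\prt{1+\frac{(\kappa+1)^2}{4\kappa}\rho_a}r^2,\nonumber\\
\label{eq:M}
\bar M:=\sqrt{\min\{\psi,\chi,\theta\}},\qquad M:=\bar M/\lambda_2.
\end{gather}

\begin{proposition}
\label{prop:jump}
Let $x^{(1)}$ and $x^{(2)}$ be the solutions of \eqref{eq:problem} for any two families of costs satisfying Assumptions~\ref{ass:class} and~\ref{ass:ball}.
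Then $\dnorm{x^{(1)}-x^{(2)}}\le M$.
\end{proposition}
\begin{proof}
From $\norm{a}_1\le\sqrt n\norm{a}$ we get $D^2\le\psi$.
From $\norm{a}\le\sqrt n\,a_+$ and $\kappa\ge1$ we get $D\le2\sqrt n\,r$ and $\rho_a\ge1/(n-1)$.
Since $n\ge2$ and $(\kappa+1)^2\ge4\kappa$, it follows that
\[
\min\{\chi,\theta\}\ge\frac{4nr^2}{n-1}\ge\frac{D^2}{n-1}.
\]
Therefore $D^2\le(n-1)\bar M^2$, and Lemma~\ref{lem:ball}, \eqref{eq:norm} and \eqref{eq:trace} give
\[
\dnorm{x^{(1)}-x^{(2)}}^2\le\frac{D^2}{\lambda_2}\le\frac{(n-1)\bar M^2}{\lambda_2}\le\frac{\bar M^2}{\lambda_2^2}.\qedhere
\]
\end{proof}

\section{Linear convergence of RCD in closed system}
\label{sec:closed}

We turn to updates, and recover the rate of \cite[Prop.~4]{source}.
We expand the square as is done there.
We then use the standard fact that a $\beta$-smooth function is $\beta'$-smooth for every $\beta'\ge\beta$: for the right $\beta'$, inequality \eqref{eq:sector} is exactly the estimate required.

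\begin{proposition}
\label{prop:closed}
Let Assumption~\ref{ass:class} hold, and let
\begin{equation}
\label{eq:step}
0<h\le\frac{\lambda_2}{\lambda_n}\frac{2}{\alpha+\beta},
\qquad
\gamma:=\alpha h(2\lambda_2-\alpha\lambda_nh).
\end{equation}
Then $0<\gamma\le1$, and for every $x\in\Sab$, the update \eqref{eq:rcd} along an edge drawn from $(p_{ij})$ satisfies
\[
\Ep{\dnorm{x^+-x^*}^2}\le(1-\gamma)\dnorm{x-x^*}^2.
\]
\end{proposition}
\begin{proof}
Set $t:=h\lambda_n/\lambda_2\le2/(\alpha+\beta)$.
As $\alpha t\le1$ and $\lambda_2\le1$, we have $\gamma=\alpha t(2-\alpha t)\lambda_2^2/\lambda_n\in(0,1]$.

Let $e:=x-x^*$ and $g:=\nabla f(x)-\nabla f(x^*)$.
By \eqref{eq:kkt}, $\Qbf^{ij}\nabla f(x^*)=0$, so that $x^+-x^*=e-h\Qbf^{ij}g$.
The orthogonal projectors $\Qbf^{ij}$ have mean $\Lp$, whose range contains $e$.
Hence $\E\ip{\Qbf^{ij}g}{\Lp^\dagger e}=\ip{g}{e}$ and, by \eqref{eq:norm},
\[
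\Ep{\dnorm{\Qbf^{ij}g}^2}\le\frac{\Ep{\norm{\Qbf^{ij}g}^2}}{\lambda_2}=\frac{\ip{g}{\Lp g}}{\lambda_2}\le\frac{\lambda_n}{\lambda_2}\norm{g}^2.
\]
Expanding the square thus gives
\begin{equation}
\label{eq:expand}
\Ep{\dnorm{x^+-x^*}^2}\le\dnorm{e}^2-h\prt{2\ip{g}{e}-t\norm{g}^2}.
\end{equation}
Now apply \eqref{eq:sector} with $\beta':=2/t-\alpha\ge\beta$ in place of $\beta$, multiply by $ht$, and use \eqref{eq:norm}:
\[
h\prt{2\ip{g}{e}-t\norm{g}^2}\ge\alpha h(2-\alpha t)\norm{e}^2\ge\gamma\dnorm{e}^2.
\]
Substituting in \eqref{eq:expand} proves the claim.
\end{proof}

\section{Convergence of RCD in open system}
\label{sec:open}

We can now prove \cite[Thm.~1]{source}, whose statement we only abbreviate by means of $\gamma$ and $p_R$.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:class}--\ref{ass:indep} hold, let $M$ be given by \eqref{eq:M}, and let $h$ and $\gamma$ be as in \eqref{eq:step}.
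For every $\eta>\bar\eta:=p_RM/(p_U\gamma)$ and every $k$, the error $C^k:=\dnorm{x^k-x^{*,k}}^2$ satisfies
\begin{equation}
\label{eq:main}
\Ep{C^{k+1}}-\Gamma_\eta\le A_\eta\prt{\Ep{C^k}-\Gamma_\eta},
\end{equation}
where
\[
A_\eta:=1-p_U\gamma+p_R\frac M\eta,
\qquad
\Gamma_\eta:=\frac{p_RM(\eta+M)\eta}{p_U\eta\gamma-p_RM}.
\]
\end{theorem}
\begin{proof}
Condition on the past up to time $k$.
Given that the next event is an update, the mean of $C^{k+1}$ is at most $(1-\gamma)C^k$ by Proposition~\ref{prop:closed}.
If it is a replacement, then $x^{k+1}=x^k$, so the triangle inequality, Proposition~\ref{prop:jump} and $2\sqrt{C^k}\le\eta+C^k/\eta$ give
\[
C^{k+1}\le\big(\sqrt{C^k}+M\big)^2\le\Big(1+\frac M\eta\Big)C^k+M(\eta+M).
\]
Weighting the two cases by $p_U$ and $p_R$ and taking expectations, we obtain
\[
\Ep{C^{k+1}}\le A_\eta\Ep{C^k}+p_RM(\eta+M).
\]
This is \eqref{eq:main}, because $(1-A_\eta)\Gamma_\eta=p_RM(\eta+M)$.
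\end{proof}

Since $\gamma\le1$ and $\eta>\bar\eta$, we have $0\le A_\eta<1$.
Iterating \eqref{eq:main} therefore gives $\Ep{C^k}\le\Gamma_\eta+A_\eta^k(\Ep{C^0}-\Gamma_\eta)$, and in particular $\limsup_{k\to\infty}\Ep{C^k}\le\Gamma_\eta$.

\begin{remark}[Simultaneous replacements]
Proposition~\ref{prop:jump} assumes no relation between the two families of costs.
Theorem~\ref{thm:main} thus holds with the same constants if a replacement event changes the costs of any number of agents.
\end{remark}

\begin{remark}[Smaller constants]
\label{rem:smaller}
The proof of Theorem~\ref{thm:main} allows $M$ to be any upper bound on the jumps $\dnorm{x^{*,k+1}-x^{*,k}}$.
For single replacements, \cite[Prop.~2]{source} bounds the Euclidean jump by $\bar M$, which permits $M=\bar M/\sqrt{\lambda_2}$ in place of the stated $\bar M/\lambda_2$.
Proposition~\ref{prop:jump} uses the gap between these two values, and does not give that refinement.
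The short argument in the Appendix gives it, and improves on it.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have derived the convergence theorem of \cite{source} from a ball containing the minimizers, the trace of the scaled Laplacian, and one application of \eqref{eq:sector}.
The number of agents replaced at a time plays no role in that theorem, and matters only if smaller constants are sought.
All the bounds considered here let every replacement move the minimizer as far as possible from the estimate.
Since the minimizer stays in a fixed ball, treating successive replacements jointly is a natural way to seek a smaller asymptotic error when they are frequent.

\begin{thebibliography}{11}

\bibitem{xiao}
L.~Xiao and S.~Boyd, ``Optimal scaling of a gradient method for distributed resource allocation,'' \emph{J. Optim. Theory Appl.}, vol.~129, no.~3, pp.~469--488, 2006.

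\bibitem{necoara}
I.~Necoara, ``Random coordinate descent algorithms for multi-agent convex optimization over networks,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~8, pp.~2001--2012, 2013.

\bibitem{nng}
I.~Necoara, Yu.~Nesterov, and F.~Glineur, ``Random block coordinate descent methods for linearly constrained optimization over networks,'' arXiv:1504.06340, 2015.

\bibitem{source}
C.~Monnoyer de Galland, R.~Vizuete, J.~M. Hendrickx, E.~Panteley, and P.~Frasca, ``Random coordinate descent for resource allocation in open multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~11, pp.~7600--7613, 2024. Statements are numbered as in arXiv:2205.10259.

\bibitem{hr}
J.~M. Hendrickx and M.~G. Rabbat, ``Stability of decentralized gradient descent in open multi-agent systems,'' in \emph{Proc. 59th IEEE Conf. Decision and Control}, 2020, pp.~4885--4890.

\bibitem{zamani}
M.~Zamani, F.~Glineur, and J.~M. Hendrickx, ``On the set of possible minimizers of a sum of convex functions,'' arXiv:2403.05467, 2024.

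\bibitem{regret}
R.~Vizuete, C.~Monnoyer de Galland, J.~M. Hendrickx, P.~Frasca, and E.~Panteley, ``Resource allocation in open multi-agent systems: an online optimization analysis,'' arXiv:2207.09316, 2022.

\bibitem{deplano}
D.~Deplano, N.~Bastianello, M.~Franceschelli, and K.~H. Johansson, ``Optimization and learning in open multi-agent systems,'' arXiv:2501.16847, 2025.

\bibitem{doan}
T.~T. Doan, ``Distributed time-varying resource allocation in open networks,'' arXiv:2611.31560, 2026.

\bibitem{cdc}
C.~Monnoyer de Galland, R.~Vizuete, J.~M. Hendrickx, P.~Frasca, and E.~Panteley, ``Random coordinate descent algorithm for open multi-agent systems with complete topology and homogeneous agents,'' in \emph{Proc. 60th IEEE Conf. Decision and Control}, 2021, arXiv:2109.14510.

\bibitem{nesterov}
Yu.~Nesterov, \emph{Lectures on Convex Optimization}, 2nd~ed. Springer, 2018.

\end{thebibliography}

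\appendix[Replacement of a single agent]

The following bound is not used in the proof of Theorem~\ref{thm:main}.
As in \cite[Prop.~2]{source}, we sum a monotonicity inequality over the agents that stay.
Completing a square then yields a single estimate that improves on both $\chi$ and $\theta$.

\begin{proposition}
\label{prop:single}
If the two families in Proposition~\ref{prop:jump} differ only in the cost of agent $m$, then
\begin{equation}
\label{eq:single}
\norm{x^{(1)}-x^{(2)}}\le\Delta_m:=2c+(\kappa-1)\frac{a_m\delta}{\norm{a}}.
\end{equation}
\end{proposition}
\begin{proof}
Let $s:=(\alpha+\beta)/(2\alpha\beta)$.
Inequality \eqref{eq:sector} reads $\norm{e}^2+\norm{g}^2/(\alpha\beta)\le2s\ip{g}{e}$, which implies
\begin{equation}
\label{eq:two}
\norm{e}^2\le2s\ip{g}{e}
\quad\text{and}\quad
\norm{e-sg}\le\frac{\kappa-1}{2\beta}\norm{g}.
\end{equation}
Let $\mu^{(1)},\mu^{(2)}$ be the multipliers in \eqref{eq:kkt}, and set $v:=x^{(1)}-x^{(2)}$ and $w:=\mu^{(1)}-\mu^{(2)}$.
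For $i\ne m$, the first inequality in \eqref{eq:two}, applied to $f_i$, gives $\norm{v_i}^2\le2s\ip{w}{a_iv_i}$.
Summing and using $\sum_{i\ne m}a_iv_i=-a_mv_m$, we get
\[
\norm{v}^2\le\norm{v_m}^2-2sa_m\ip{w}{v_m}\le\norm{v_m-sa_mw}^2.
\]
It thus suffices to show that $\norm{x_m^*-sa_m\mu}\le\Delta_m/2$ for each of the two problems.
The standard inequality $\norm{\nabla f(x)}^2\le2\beta(f(x)-f(\bar x))$ \cite[Thm.~2.1.5]{nesterov}, together with \eqref{eq:kkt} and \eqref{eq:values}, gives $\norm{\mu}\le\beta\delta/\norm{a}$.
The second inequality in \eqref{eq:two}, applied to $f_m$ with $e=x_m^*-\bar x_m$ and $g=a_m\mu$, then yields
\[
\norm{x_m^*-sa_m\mu}\le\norm{\bar x_m}+\frac{\kappa-1}{2\beta}a_m\norm{\mu}\le\frac{\Delta_m}{2}.\qedhere
\]
\end{proof}

We have $\Delta_m^2\le4r^2<\min\{\chi,\theta\}$ and $D^2\le\psi$.
By Lemma~\ref{lem:ball}, Proposition~\ref{prop:single} and Remark~\ref{rem:smaller}, Theorem~\ref{thm:main} therefore holds for single replacements with $M$ replaced by
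\[
\frac{\min\{D,\max_m\Delta_m\}}{\sqrt{\lambda_2}}\le\frac{\bar M}{\sqrt{\lambda_2}}.
\]

\begin{remark}[Tightness]
Take $d=1$, $b\ge0$, and $a_i=1$ for all $i$, so that $\Delta_m=2c+(\kappa-1)(c+b/n)$.
Let every cost be $\frac\beta2(x_i+c)^2$, and replace that of agent $m$ by $\frac\alpha2(x_m-c)^2$.
The optimal share of that agent changes by
\[
c+\kappa\,\frac{b+(n-2)c}{n-1+\kappa}-\frac bn=\frac{n-1}{n-1+\kappa}\,\Delta_m.
\]
Hence \eqref{eq:single} is asymptotically exact as $n\to\infty$.
For $b=c=1$, the worst squared jump tends to $(\kappa+1)^2$, which is the limit of the bound conjectured from numerical evidence in \cite[Eq.~(29)]{cdc}.
\end{remark}

\end{document}
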